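# Estimating the Bayes Risk of Dynamic Linear Discriminant Analysis in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic linear discriminant analysis, the means and the common covariance of two Gaussian populations are smooth functions of a $d$-dimensional covariate. We determine how accurately the overall Bayes risk can be estimated from $n$ observations of $p$ features. We assume no sparsity, and no smoothness of the covariate density. If the moments have Hölder smoothness $\alpha>d/4$ in every direction and $p\le n^{1-\varepsilon}$, the minimax error is of exact order
$$\max_{k\ge1}\ \big(p^{k-1}/n^k\big)^{k\alpha/(2k\alpha+(k-1)d)}.$$
Root-$n$ estimation is possible if and only if $p=O(n^{1-d/(4\alpha)})$. Beyond that point the minimax exponent has infinitely many elbows, because every order $k$ dominates on its own range of dimensions. For $p\ge n^{1+\varepsilon}$ no estimator is uniformly consistent. If only the entries of the moments are smooth and $\alpha\ge d/2$, the same statements hold with $p$ replaced by $p^{1+d/\alpha}$. The rate is attained by a multiresolution estimator, and the lower bound follows from information percolation.

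**Key Words:** *Bayes risk; Discriminant analysis; Functional estimation; High-dimensional data; Information percolation; Minimax rate.*

## 1 Introduction

Before effort is spent on a classifier, one would like to know how well the available features can separate the two populations at all. In the dynamic model of Jiang, Chen and Leng (2020), the distribution of the features changes with a covariate such as tumor size. The answer is then the Bayes risk $R$, averaged over that covariate. Those authors use $R$ as a benchmark and show that a sparse rule approaches it. We ask how accurately the benchmark itself can be estimated when nothing is sparse.

Two special cases suggest a simple answer. Without a covariate, $R$ can be estimated at rate $n^{-1/2}$ as long as $p/n$ stays bounded away from one from below. With a covariate and fixed $p$, $R$ is a smooth integral functional. The classical rates for such functionals have a single elbow, caused by the quadratic term of the functional. One would therefore expect one elbow in general.

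This expectation is wrong. The term of order $k$ in the expansion of $R$ is an integrated product of $k$ unknown matrices. Detail at scale $h$ contributes as much as $h^{k\alpha}$ to it, and estimating that contribution costs a variance of order $n^{-1}\{p/(nh^d)\}^{k-1}$. Balancing the two gives the $k$th rate in the abstract. In the two special cases the orders $k\ge3$ never dominate. When dimension and dynamics are both present, every order dominates somewhere.

### 1.1 The setup

We observe $n$ independent copies of $(y,U,Z)$. The label $y$ is a uniform sign. The covariate $U$ is independent of $y$ and has an unknown density $f$ on $[0,1]^d$. Given $U=u$, the feature vector $Z\in\mathbb R^p$ is $N(\mu_X(u),\Sigma(u))$ if $y=1$ and $N(\mu_Y(u),\Sigma(u))$ if $y=-1$. Write
$$\delta=\mu_X-\mu_Y,\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta=(\delta^T\Sigma^{-1}\delta)^{1/2}.$$
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The conditional and overall Bayes risks are
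$$R(u)=\Phi(-\Delta(u)/2),\qquad R=\int R(u)f(u)\,du .$$

Put $\nu=\lceil\alpha\rceil-1$. Let $H(\alpha,L)$ be the class of functions on $[0,1]^d$ whose partial derivatives of order $\nu$ are Hölder with exponent $\alpha-\nu$ and constant $L$. We treat two forms of smoothness.

* **Directional smoothness.** For every unit vector $v$, the functions $v^T\mu_X$, $v^T\mu_Y$ and $v^T\Sigma v$ belong to $H(\alpha,L)$. Here we put $\omega=1$.
* **Entrywise smoothness.** Every entry of $\mu_X$, $\mu_Y$ and $\Sigma$ belongs to $H(\alpha,L)$. This is the type of condition used by Jiang et al., with $\alpha=2$. Here we put $\omega=p$.

The effective dimension and the rates are
$$p_*=p\,\omega^{d/\alpha},\qquad r_k=\Big(\frac{p_*^{\,k-1}}{n^k}\Big)^{\frac{k\alpha}{2k\alpha+(k-1)d}},\qquad \rho=\sup_{k\ge1}r_k. \tag{1}$$

The rates below also hold for fixed class sizes $n_1\asymp n_2$. The lower bound is proved conditionally on the labels. For the upper bound, coin tosses turn the two samples into $\min(n_1,n_2)$ observations of the above kind.

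### 1.2 Existing works

Jiang et al. (2020) give a lower bound for estimating the curve $R(\cdot)$ over an approximately sparse class. Bao and Liu (2022) and Ouyang et al. (2024) propose other dynamic classifiers. We have not found minimax rates for $R$ in this literature.

In static models, Fan, Weng and Zhou (2019) study the Mahalanobis functional under sparsity. Without sparsity, Kong and Valiant (2018) estimate the explained variance of a regression using statistics of order $k$ with standard deviation $p^{(k-1)/2}/n^{k/2}$. This is $r_k$ with $d=0$, and for $p\le n$ it never exceeds $r_1$. Theorem 3(ii) below is an analogue of their impossibility result. Lu (2026) finds the minimax exponent for one regression coefficient when $p/n$ is bounded and stays above one. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) estimate general smooth functionals by Taylor expansion and sample splitting, which is also our starting point.

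For integral functionals in fixed dimension, the elbow at $\alpha=d/4$ goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Kerkyacharian and Picard (1996) show that the cubic term causes no further loss. Truncating a product according to the resolutions of its factors is an idea from that work and from the higher-order influence functions of Robins et al. (2008, 2017). The use of undersmoothed fits from separate folds, which needs no smoothness of $f$, is due to Newey and Robins (2018); see also McClean et al. (2024). Our lower bound uses the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

Section 2 defines the estimator, and Section 3 states the upper and lower bounds. Section 4 evaluates them in examples, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2 A multiresolution estimator of the Bayes risk

For a vector, $|v|_q$ is the $\ell_q$ norm. For a matrix, $\|A\|$ is the operator norm, $\|A\|_*$ is the nuclear norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

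We first write $R(u)$ as a function of a single conditional mean. Given any centering function $\tilde\mu:[0,1]^d\to\mathbb R^p$, put
$$T=\big(1_{\{y=1\}},\,1_{\{y=-1\}},\,(Z-\tilde\mu(U))^T\big)^T,\qquad W=2TT^T,\qquad \Gamma(u)=E(W\mid U=u).$$

**Lemma 1.** *Let $\mathbf e=(1,-1,0,\dots,0)^T$. Then $\mathbf e^T\Gamma(u)^{-1}\mathbf e=2+\Delta(u)^2/2$. Hence $R(u)=G(\Gamma(u))$, where*
$$G(A)=\Phi\Big(-\sqrt{(\mathbf e^TA^{-1}\mathbf e-2)/2}\Big).$$

Fix $\varepsilon\in(0,1)$ and suppose that $p_*\le n^{1-\varepsilon}$. If $p<\log n$, first append independent $N(0,1)$ features until $p=\lceil\log n\rceil$. This does not change $R$. Set
$$\eta=(p_*/n)^{\alpha/(2\alpha+d)},\qquad K=\Big\lceil\frac{2\alpha+d}{\alpha\varepsilon}\Big\rceil,\qquad h_j=\frac{2^{-j}}{\lceil(\omega/\eta)^{1/\alpha}\rceil}.$$
Let $J$ be the largest integer with $2^{(2\alpha+d/2)J}\le\eta\sqrt n$. A *fit at level $j$* is a least squares polynomial fit, computed separately on each cube of the regular partition of $[0,1]^d$ with side $h_j$.

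Split the data into $K+3$ folds of size $N=\lfloor n/(K+3)\rfloor$, and use them as follows.

1. On the centering fold, let $\tilde\mu$ be the fit of $Z$ at level $0$ with degree $\nu$. This defines $W$ on the other folds.
2. On the pilot fold, let $\tilde\Gamma$ be the fit of $W$ at level $0$ with degree $2\nu$.
3. On smoothing fold $l=1,\dots,K$, let $\hat\Gamma^{(l)}_j$ be the fit of $W$ at level $j=0,\dots,J$ with degree $2\nu$. Put $\hat\Gamma^{(l)}_{-1}=\tilde\Gamma$ and $\hat D^{(l)}_j=\hat\Gamma^{(l)}_j-\hat\Gamma^{(l)}_{j-1}$.
4. The last fold, $\mathcal S$, is used for evaluation.

Let $G_k(u)$ be the $k$th derivative of $G$ at $\tilde\Gamma(u)$, divided by $k!$. It is a symmetric $k$-linear form on symmetric matrices. For $1\le i\le k$ and a vector $\mathbf j=(j_l)_{l\le k,\,l\ne i}$ of $k-1$ nonnegative integers, put
$$m(i,\mathbf j)=\max\big(\{0\}\cup\{j_l+1:l<i\}\cup\{j_l:l>i\}\big).$$
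The vectors that we retain are
$$\mathcal J_k=\big\{\mathbf j:\ 2^{(\alpha+d/2)|\mathbf j|_1+\alpha|\mathbf j|_\infty}\le\eta\sqrt n\big\}. \tag{2}$$
Their entries are at most $J$. The set $\mathcal J_1$ consists of the empty vector, whose norms are zero. For $\mathbf j\in\mathcal J_k$, define
$$\hat I_{k,i,\mathbf j}=\frac1N\sum_{s\in\mathcal S}G_k(U_s)\Big[W_s-\hat\Gamma^{(i)}_{m(i,\mathbf j)-1}(U_s),\ \big(\hat D^{(l)}_{j_l}(U_s)\big)_{l\ne i}\Big].$$
The estimator is
$$\hat R=\frac1N\sum_{s\in\mathcal S}G(\tilde\Gamma(U_s))+\sum_{k=1}^K\sum_{i=1}^k\sum_{\mathbf j\in\mathcal J_k}\hat I_{k,i,\mathbf j}, \tag{3}$$
truncated to $[0,1]$. We set $\hat R=0$ if any ingredient is undefined.

In each product, the factor of finest resolution is represented by the raw observation $W_s$. Averaging over $\mathcal S$ integrates this factor against $f$ without smoothing bias, so $f$ is never estimated. The number of terms in (3) is polylogarithmic in $n$, and $\hat R$ can be computed in polynomial time.

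## 3 Theory

We fix $d$, $\alpha$, $L>0$ and $\lambda>1$, and make the following assumptions.

* **(A1)** $\lambda^{-1}\le f\le\lambda$.
* **(A2)** For every $u$, $\Delta(u)$ and the eigenvalues of $\Sigma(u)$ lie in $[\lambda^{-1},\lambda]$.
* **(A3)** Either directional smoothness holds and $\alpha>d/4$, or entrywise smoothness holds and $\alpha\ge d/2$.

For each alternative in (A3), let $\mathcal G$ be the class of all $\theta=(f,\mu_X,\mu_Y,\Sigma)$ that satisfy these assumptions, and put
$$\mathcal M(n,p)=\inf_{\tilde R}\sup_{\theta\in\mathcal G}E_\theta|\tilde R-R|.$$
Appending noise features shows that $\mathcal M(n,p)$ is nondecreasing in $p$. Positive constants $c,C$ depend only on $d,\alpha,L,\lambda,\varepsilon$, and $n$ is taken large in terms of these.

### 3.1 Upper bound analysis

**Theorem 1.** *If $p_*\le n^{1-\varepsilon}$, then $\sup_{\theta\in\mathcal G}E_\theta|\hat R-R|\le C\rho$.*

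There is no logarithmic factor, even at the elbows. To locate the first elbow, note that
$$\sqrt n\,r_k=\big(p_*/n^{1-d/(2k\alpha)}\big)^{\frac{k(k-1)\alpha}{2k\alpha+(k-1)d}}. \tag{4}$$
Thus $\rho=n^{-1/2}$ when $p_*\le n^{1-d/(4\alpha)}$. Below this threshold, the dimension does not affect the limit distribution either.

**Theorem 2.** *Suppose that $p_*=o(n^{1-d/(4\alpha)})$, and take $\varepsilon=d/(4\alpha)$. Let $\bar R$ be the average of $\hat R$ over the $K+3$ cyclic shifts of the folds. Along any sequence of parameters in $\mathcal G$,*
$$\frac{\sqrt n(\bar R-R)}{\sqrt V}\ \to_d\ N(0,1),\qquad V=\operatorname{Var}R(U)+E\Big[\phi\Big(\frac{\Delta(U)}2\Big)^2\Big(1+\frac{\Delta(U)^2}{8}\Big)\Big].$$

The pilot estimates $\Delta(\cdot)$ uniformly consistently, by Lemma 3(b) below. Substituting it into the empirical version of $V$ therefore gives confidence intervals for $R$.

For comparison, stopping (3) at $k=1$ gives the usual one-step estimator. Its remainder bound is $\eta^2$, which is $O(n^{-1/2})$ only for $p_*=O(n^{1/2-d/(4\alpha)})$. The higher orders enlarge this range by a factor $\sqrt n$.

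### 3.2 Minimax lower bound

To obtain $r_k$, we need two mixtures of models whose Bayes risks differ only through a product of $k$ small matrices. In every small cube of covariate values, we join two known directions by a chain of $k$ weak correlations that passes through $k-1$ hidden directions. The two mixtures differ in the sign of the last link. To learn that sign, one must follow the whole chain.

The next lemma quantifies this. It is a special case of the bounds of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020), and we include the short proof.

**Lemma 2.** *Consider a finite graph with distinct vertices $o$ and $*$. Let $x_o=1$, and let the other $x_v$ be independent uniform signs. On each edge $vw$ observe $O_{vw}=\sqrt{\gamma_{vw}}\,x_vx_w+\xi_{vw}$, where $\gamma_{vw}\ge0$ is known and the $\xi_{vw}$ are independent $N(0,1)$ noises. Then*
$$E\big[E(x_*\mid O)^2\big]\le\sum_{\pi}\prod_{vw\in\pi}2\gamma_{vw},$$
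*where the sum is over self-avoiding paths from $o$ to $*$.*

**Theorem 3.** *(i) If $p_*\le n^{1-\varepsilon}$, then $\mathcal M(n,p)\ge c\rho$. (ii) If $p_*\ge n^{1+\varepsilon}$, then $\mathcal M(n,p)\ge c$.*

The constructions for $k\ge2$ use a uniform covariate and known constant means. The motion of the covariance alone therefore produces every elbow.

**Corollary 1.**

1. *If $p_*\le n^{1-\varepsilon}$, then $\mathcal M(n,p)\asymp\rho$.*
2. *For any sequence $p=p_n$, we have $\mathcal M(n,p)=O(n^{-1/2})$ if and only if $p_*=O(n^{1-d/(4\alpha)})$.*
3. *Put $b_0=0$ and*
$$b_k=1-\frac{d}{k\{2\alpha(k+1)+(k-1)d\}},\qquad k\ge1 .$$
*This sequence increases strictly to one. If $p_*\asymp n^b$ with $b_{k-1}\le b\le b_k$, then $\mathcal M(n,p)\asymp n^{-\vartheta(b)}$, where*
$$\vartheta(b)=\frac{k\alpha\{k-(k-1)b\}}{2k\alpha+(k-1)d}.$$
*Moreover, $\vartheta(b)\to\alpha/(2\alpha+d)$ as $b\uparrow1$.*

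The limit $\alpha/(2\alpha+d)$ is the exponent for estimating a scalar regression function at one point (Stone, 1980). As $b$ passes one, the exponent jumps from this value to zero.

## 4 Numerical illustration

Table 1 evaluates Corollary 1 at $\alpha=2$. The entries are exact values, not simulation results.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $d=1$ | $(7/8,\ 1/2)$ | $(25/26,\ 6/13)$ | $(53/54,\ 4/9)$ | $(91/92,\ 10/23)$ | $(1,\ 2/5)$ |
| $d=2$ | $(3/4,\ 1/2)$ | $(13/14,\ 3/7)$ | $(29/30,\ 2/5)$ | $(51/52,\ 5/13)$ | $(1,\ 1/3)$ |
| $d=4$ | $(1/2,\ 1/2)$ | $(7/8,\ 3/8)$ | $(17/18,\ 1/3)$ | $(31/32,\ 5/16)$ | $(1,\ 1/4)$ |

*Table 1. The elbows $(b_k,\vartheta(b_k))$ for $\alpha=2$.*

With one covariate and directional smoothness, root-$n$ estimation is possible exactly up to $p\asymp n^{7/8}$. With entrywise smoothness it is possible exactly up to $p\asymp n^{7/12}$, and uniform consistency fails for $p\ge n^{2/3+\varepsilon}$.

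## 5 Conclusion and discussion

We have found the minimax rate for the overall Bayes risk of dynamic linear discriminant analysis, up to constants, whenever $p_*\asymp n^b$ with $b\ne1$. Unlike the classical rates for integral functionals, it involves every order of the Taylor expansion.

Three questions remain open.

* Our constants depend on $\varepsilon$, so the window $p_*=n^{1+o(1)}$ is not resolved. There, monotonicity gives only $\mathcal M(n,p)\ge n^{-\alpha/(2\alpha+d)-o(1)}$.
* The restrictions on $\alpha$ in (A3) ensure that every cube contains many observations. Without them, the smoothness of $f$ may affect the rate.
* The estimator uses $\alpha$, although it does not use $L$ or $\lambda$. We have not studied adaptation.

## Appendix A

We start with some arithmetic, valid for $p_*\le n^{1-\varepsilon}$. Put $\sigma_j=\eta2^{dj/2}$. The definitions give
$$\omega h_j^\alpha\asymp\eta2^{-\alpha j},\qquad \frac{p}{nh_j^d}\asymp\sigma_j^2,\qquad \eta^K\le n^{-1},\qquad \eta\ge n^{-1/2}. \tag{5}$$
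The number $r_k^{1/k}$ is the weighted geometric mean of $n^{-1/2}$ and $\eta$ that gives weight $2\alpha/\{2k\alpha+(k-1)d\}$ to $n^{-1/2}$. Hence
$$r_1\le r_2^{1/2}\le r_3^{1/3}\le\dots\le\eta,\qquad\text{and so}\qquad\rho=\max_{k\le K}r_k. \tag{6}$$
Under either alternative of (A3) we have $p\ge p_*^{d/(4\alpha+d)}$. In the entrywise case this is because $\alpha/(\alpha+d)\ge d/(4\alpha+d)$. Therefore
$$N_*:=p\,(n/p_*)^{\frac{4\alpha}{4\alpha+d}}\,n^{-\frac{d}{4\alpha+d}}\ \ge\ (n/p_*)^{\frac{4\alpha-d}{4\alpha+d}}\ \ge\ n^{c}. \tag{7}$$
By (5) and the definition of $J$, we have $nh_J^d\asymp N_*$.

In the proofs of the upper bounds we assume $p\ge\log n$. By (4), the padding of Section 2 changes neither $\rho$ nor the hypothesis of Theorem 2.

**Proof of Lemma 1.** Let $M$ be the $p\times2$ matrix with columns $\mu_X-\tilde\mu$ and $\mu_Y-\tilde\mu$. Then
$$\Gamma=\begin{pmatrix}I_2&M^T\\M&2\Sigma+MM^T\end{pmatrix}
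=\begin{pmatrix}I_2&0\\M&I_p\end{pmatrix}\begin{pmatrix}I_2&0\\0&2\Sigma\end{pmatrix}\begin{pmatrix}I_2&M^T\\0&I_p\end{pmatrix}. \tag{8}$$
The inverse of the first factor maps $\mathbf e$ to $(1,-1,-\delta^T)^T$. Hence $\mathbf e^T\Gamma^{-1}\mathbf e=2+\delta^T(2\Sigma)^{-1}\delta$. $\square$

Let $\mathcal F$ be the $\sigma$-field generated by the centering fold, the pilot fold and the covariates of the smoothing folds. Write $E'$ and $\operatorname{Var}'$ for moments given $\mathcal F$. Put $\Gamma_j^{(l)}=E'\hat\Gamma_j^{(l)}$ for $-1\le j\le J$, and $\Gamma^{(l)}_{J+1}=\Gamma$. Put $D_j^{(l)}=\Gamma_j^{(l)}-\Gamma_{j-1}^{(l)}$ for $0\le j\le J+1$.

**Lemma 3.** *There is an event $\mathcal E\in\mathcal F$ of probability at least $1-C/n$ on which the following hold. Here $u$ and $l$ are arbitrary, $-1\le j\le J$, and $v$, $H$, $H(\cdot)$ are any fixed vector, matrix and matrix function.*

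*(a) The eigenvalues of $\Gamma(u)$ lie in $[c,C]$, and $E'(\langle H,W\rangle^2\mid U=u)\le C\|H\|_*^2$ for a new observation.*

*(b) $\|\Gamma_j^{(l)}(u)-\Gamma(u)\|\le C\eta2^{-\alpha j}$. In particular, $\|\tilde\Gamma(u)-\Gamma(u)\|\le C\eta$.*

*(c) $E'\langle H,\hat\Gamma_j^{(l)}(u)\rangle^2\le C\|H\|_*^2$. For $j\ge0$, also $E'|\hat D_j^{(l)}(u)v|_2^2\le C\sigma_j^2|v|_2^2$.*

*(d) $\operatorname{Var}'\int\langle H(u),\hat\Gamma_j^{(l)}(u)\rangle f(u)\,du\le Cn^{-1}\int\|H(u)\|_*^2\,du$.*

*Proof.* Fix a fold and a cube $Q$ of level $j\ge0$. Let $q(u)$ be the vector of monomials up to the degree of the fit, in coordinates that rescale $Q$ to the unit cube. Put $\Lambda=\sum_{U_s\in Q}q(U_s)q(U_s)^T$. At $u\in Q$ the fit has weights
$$w_s(u)=q(u)^T\Lambda^{-1}q(U_s)1_{\{U_s\in Q\}}.$$
By (A1), $E\Lambda\succeq cnh_j^dI$. Apply Bernstein's inequality to the entries of $\Lambda$, and take a union bound over the $O(n)$ cubes of all levels and folds. By (7), with probability at least $1-1/n$, every $\Lambda$ is invertible and
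$$\#\{s:U_s\in Q\}\le Cnh_j^d,\qquad |w_s(u)|\le \frac{C}{nh_j^d},\qquad \sum_s|w_s(u)|\le C. \tag{9}$$
The weights reproduce polynomials. So the conditional bias of a fit is at most $C$ times the error of the best uniform polynomial approximation on $Q$.

On $Q$, the Taylor polynomials of degree $\nu$ approximate $\mu_X$, $\mu_Y$ and $\Sigma$ to within $C\omega h_j^\alpha\le C\eta2^{-\alpha j}$, in Euclidean and operator norm. Hence $\tilde\mu$ has bias $O(\eta)$ as an estimator of $\bar\mu=(\mu_X+\mu_Y)/2$.

Each polynomial coefficient of the stochastic error of $\tilde\mu$ is a sum of $O(nh_0^d)$ independent vectors $Z_s-\bar\mu(U_s)$, with weights $O(1/(nh_0^d))$. These vectors are uniformly sub-Gaussian by (A2). A net of the unit sphere with at most $9^{p+2}$ points shows that, for fixed $C_1$, the coefficient exceeds $C_1\eta$ in norm with probability at most
$$2\cdot9^{p+2}\exp(-cC_1^2nh_0^d\eta^2).$$
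Since $nh_0^d\eta^2\asymp p\ge\log n$, a large $C_1$ gives $\sup_u|\tilde\mu-\bar\mu|_2\le C\eta$ with probability at least $1-1/n$.

On this event $\|M(u)\|\le C$, so (8) gives the eigenvalue bounds in (a). Also $T$ is uniformly sub-Gaussian given $U$, so
$$E'\{(x^TWv)^2\mid U\}\le C|x|_2^2|v|_2^2 .$$
The singular value decomposition of $H$ gives the rest of (a). Summing over a basis of vectors $x$ gives
$$E'(|Wv|_2^2\mid U)\le Cp|v|_2^2. \tag{10}$$

The partitions are nested, so $\tilde\mu$ is a polynomial of degree $\nu$ on every cube $Q$. Thus the bounded function $M$ is within $C\eta2^{-\alpha j}$ of such a polynomial on $Q$. By (8), $\Gamma$ is within $C\eta2^{-\alpha j}$ of a polynomial of degree $2\nu$. This proves (b) for $j\ge0$, and bounds the bias of $\tilde\Gamma$.

For the stochastic error of $\tilde\Gamma$, repeat the net argument with Bernstein's inequality for the sub-exponential variables $v^TW_sv$. The tail bound is unchanged because $\eta\to0$. This proves (b) for $j=-1$.

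For $j=-1$, parts (c) and (d) are immediate. For $j\ge0$, the first bound in (c) follows from (a), (9) and Minkowski's inequality. By (b), (9) and (10),
$$E'|\hat D_j^{(l)}(u)v|_2^2\le C\Big(\eta^2+\frac p{nh_j^d}\Big)|v|_2^2\le C\sigma_j^2|v|_2^2.$$
Finally, by (a) and (9), the variance in (d) is
$$\sum_s\operatorname{Var}'\Big\langle\int w_sHf,\ W_s\Big\rangle\le\frac C{nh_j^d}\sum_Q\Big(\int_Q\|H\|_*\Big)^2\le\frac Cn\int\|H\|_*^2.\qquad\square$$

A cube may contain far fewer than $p$ observations. The operator norm of $\hat D_j^{(l)}$ is then much larger than $\sigma_j$. The next lemma shows that only its action on single vectors matters.

**Lemma 4.** *On $\mathcal E$, the derivatives of $G$ of order at most $K+1$ are bounded by $C$, with respect to the operator norm, on the segment from $\tilde\Gamma(u)$ to $\Gamma(u)$.*

*Further, let $i\le k\le K$. Let $A_l$, $l\ne i$, be symmetric random matrices that are independent given $\mathcal F$ and satisfy $E'|A_lv|_2^2\le a_l^2|v|_2^2$ for all $v$. Then the linear form $A_i\mapsto G_k(u)[A_1,\dots,A_k]$ equals $\langle H,A_i\rangle$ for a random matrix $H$ with*
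$$E'\|H\|_*^2\le C\prod_{l\ne i}a_l^2 .$$

*Proof.* By Lemmas 1 and 3, every matrix $A$ on the segment satisfies $\|A^{-1}\|\le C$ and $2+c\le\mathbf e^TA^{-1}\mathbf e\le C$. By the chain rule, the $k$th derivative of $G$ at $A$ is a linear combination of at most $C$ terms
$$x^TA_{\pi(1)}B_1A_{\pi(2)}\cdots B_{k-1}A_{\pi(k)}x,$$
with bounded coefficients. Here $\pi$ is a permutation, $x=A^{-1}\mathbf e$, and each $B_r$ is $A^{-1}$ or $xx^T$. This proves the first claim.

Each term has the form $z_1^TA_iz_2$, where $z_1$ and $z_2$ involve disjoint sets of the other matrices. Successive conditioning gives $E'|z_1|_2^2|z_2|_2^2\le C\prod_{l\ne i}a_l^2$. Since $\|z_1z_2^T\|_*=|z_1|_2|z_2|_2$, the second claim follows. $\square$

For a vector $\mathbf j$ of $k-1$ nonnegative integers, define
$$B_k(\mathbf j)=\eta^k2^{-\alpha(|\mathbf j|_1+|\mathbf j|_\infty)},\qquad S_k(\mathbf j)=n^{-1/2}\eta^{k-1}2^{d|\mathbf j|_1/2}=n^{-1/2}\prod_l\sigma_{j_l}.$$
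By (2), $\mathbf j\in\mathcal J_k$ if and only if $S_k(\mathbf j)\le B_k(\mathbf j)$.

**Lemma 5.** *For $k\le K$, $\ \sum_{\mathbf j}\min\{B_k(\mathbf j),S_k(\mathbf j)\}\le Cr_k$.*

*Proof.* The case $k=1$ is immediate. For $k\ge2$, put $t=|\mathbf j|_\infty$ and $g=(k-1)t-|\mathbf j|_1\ge0$. At most $(g+1)^{k-1}$ vectors have given values of $t$ and $g$. For these,
$$B_k(\mathbf j)=\eta^k2^{\alpha g}\,2^{-k\alpha t},\qquad S_k(\mathbf j)=n^{-1/2}\eta^{k-1}2^{-dg/2}\,2^{(k-1)dt/2}.$$
For fixed $g$, the first expression decreases geometrically in $t$ and the second increases geometrically. The sum of their minima over $t\in\mathbb Z$ is therefore at most $C$ times their value at the crossing point. With $w=(k-1)d/\{2k\alpha+(k-1)d\}$, that value is
$$\big(\eta^k2^{\alpha g}\big)^w\big(n^{-1/2}\eta^{k-1}2^{-dg/2}\big)^{1-w}=r_k\,2^{-\alpha dg/\{2k\alpha+(k-1)d\}}.$$
Multiply by $(g+1)^{k-1}$ and sum over $g\ge0$. $\square$

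**Proof of Theorem 1.** The complement of $\mathcal E$ contributes $O(1/n)$ to the risk, and truncation does not increase the error. So we work on $\mathcal E$ with the untruncated estimator. By Lemma 4 and (5),
$$R=\int G(\tilde\Gamma)f+\sum_{k=1}^KI_k+O(n^{-1}),\qquad I_k=\int G_k[\Gamma-\tilde\Gamma,\dots,\Gamma-\tilde\Gamma]\,f. \tag{11}$$
The first term of (3) estimates the first integral without bias and with variance at most $1/N$.

*Step 1. Decomposition of $I_k$.* In the $l$th argument of $G_k$, substitute $\Gamma-\tilde\Gamma=\sum_{j_l=0}^{J+1}D_{j_l}^{(l)}$. Group the terms by the first position $i$ at which $\max_lj_l$ is attained, and by the remaining indices $\mathbf j$. Within a group, $j_i$ runs from $m=m(i,\mathbf j)$ to $J+1$, and the sum over $j_i$ telescopes. Thus
$$I_k=\sum_{i=1}^k\ \sum_{\mathbf j\in\{0,\dots,J+1\}^{k-1}}I_{k,i,\mathbf j},\qquad I_{k,i,\mathbf j}=\int G_k\big[\Gamma-\Gamma^{(i)}_{m-1},\ (D_{j_l}^{(l)})_{l\ne i}\big]f .$$
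If $m=J+2$, the group is empty and the displayed term is zero. Since $m\ge|\mathbf j|_\infty$, Lemma 3(b) gives
$$|I_{k,i,\mathbf j}|\le CB_k(\mathbf j). \tag{12}$$
For $\mathbf j\in\mathcal J_k$, independence of the folds gives $E'\hat I_{k,i,\mathbf j}=I_{k,i,\mathbf j}$.

*Step 2. Variance of a retained term.* Reveal the smoothing folds $l\ne i$ one at a time, then fold $i$, and then $\mathcal S$. The variance of $\hat I_{k,i,\mathbf j}$ is the sum of the second moments of these $k+1$ martingale increments. Let $H(u)$ be the matrix of Lemma 4 for the arguments $\hat D^{(l)}_{j_l}(u)$, $l\ne i$. By Lemma 3(c),
$$E'\|H(u)\|_*^2\le C\prod_{l\ne i}\sigma_{j_l}^2=CnS_k(\mathbf j)^2 .$$

The increment for $\mathcal S$ has second moment at most
$$N^{-1}E'\big\langle H(U),\,W-\hat\Gamma_{m-1}^{(i)}(U)\big\rangle^2 .$$
Conditioning on $U$ and $H$, Lemma 3(a) and (c) bound this by $CS_k(\mathbf j)^2$.

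The increment for fold $i$ is $-\int\langle H,\hat\Gamma^{(i)}_{m-1}-\Gamma^{(i)}_{m-1}\rangle f$. Lemma 3(d), applied conditionally on $H$, gives the same bound.

The increment for a fold $l\ne i$ is $\int\langle H_l,\hat D^{(l)}_{j_l}-D^{(l)}_{j_l}\rangle f$, where $H_l$ is the matrix of Lemma 4 for the other $k-1$ arguments. One of these is $\Gamma-\Gamma^{(i)}_{m-1}$, whose norm is at most $C\eta\le C\sigma_{j_l}$. Each of the others is $\hat D^{(l')}_{j_{l'}}$ or its mean, according to whether fold $l'$ has been revealed. Hence $E'\|H_l(u)\|_*^2\le CnS_k(\mathbf j)^2$, and Lemma 3(d) applies again. Altogether,
$$\operatorname{Var}'\hat I_{k,i,\mathbf j}\le CS_k(\mathbf j)^2. \tag{13}$$

*Step 3. Summation.* Use (13) for the retained terms and (12) for the others. By Lemma 5,
$$E'\Big|\sum_{i=1}^k\sum_{\mathbf j\in\mathcal J_k}\hat I_{k,i,\mathbf j}-I_k\Big|\le C\sum_{\mathbf j}\min\{B_k(\mathbf j),S_k(\mathbf j)\}\le Cr_k. \tag{14}$$
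Summing over $k\le K$ and using (11) proves the theorem. $\square$

**Proof of Theorem 2.** For a matrix function $A$, put
$$\chi_A=G(A(U))+DG(A(U))[W-A(U)].$$
By (4), $r_k=o(n^{-1/2})$ for $2\le k\le K$. By (A2), $R$ is bounded away from $0$ and $1$, so truncation is inactive with probability tending to one. Hence (11) and (14) give
$$\hat R-R=\frac1N\sum_{s\in\mathcal S}\big(\chi_{\tilde\Gamma,s}-E'\chi_{\tilde\Gamma}\big)+o_P(n^{-1/2}).$$
On $\mathcal E$, the gradients of $G$ at $\tilde\Gamma(u)$ and $\Gamma(u)$ differ by $O(\eta)$ in nuclear norm, by Lemma 4. Lemma 3(a) and (b) then give $E'(\chi_{\tilde\Gamma}-\chi_\Gamma)^2\le C\eta^2\to0$. We may therefore replace $\tilde\Gamma$ by $\Gamma$ in the last display.

It remains to compute $\chi_\Gamma$. Let $\mu_y$ be the mean function of the class of $Z$, and put
$$\zeta=y\,\beta(U)^T\{Z-\mu_y(U)\}/\Delta(U).$$
This variable is standard normal and independent of $(y,U)$. By (8), $x=\Gamma(U)^{-1}\mathbf e$ satisfies $x^TT=y(1-\Delta\zeta/2)$. So the derivative of $\mathbf e^T\Gamma^{-1}\mathbf e$ in the direction $W-\Gamma$ is
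$$-x^T(W-\Gamma)x=2\Delta\zeta-\Delta^2(\zeta^2-1)/2 .$$
The derivative of $\Phi(-\Delta/2)$ with respect to $2+\Delta^2/2$ is $-\phi(\Delta/2)/(2\Delta)$. Therefore
$$\chi_\Gamma=R(U)-\phi(\Delta(U)/2)\{\zeta-\Delta(U)(\zeta^2-1)/4\}.$$
This does not depend on $\tilde\mu$. It has mean $R$, variance $V\ge c$ and a bounded fourth moment. After averaging over the shifts, each fold serves once as $\mathcal S$. Lyapunov's theorem completes the proof. $\square$

**Proof of Lemma 2.** Fix an edge $vw$, and write $z=x_vx_w$ and $\gamma=\gamma_{vw}$. Condition on the observations from all other edges. Suppose that $q=P(z=1)$ lies in $(0,1)$, since otherwise the edge carries no information.

The function $E(x_*\mid z)$ is affine in $z$, and $O_{vw}$ is independent of $x_*$ given $z$. Hence
$$\operatorname{Var}E(x_*\mid O_{vw})=\iota\operatorname{Var}E(x_*\mid z),\qquad \iota=\frac{\operatorname{Var}E(z\mid O_{vw})}{\operatorname{Var}z}\le1 .$$
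With $f_\pm$ the densities of $N(\pm\sqrt\gamma,1)$,
$$\iota=q(1-q)\int\frac{(f_+-f_-)^2}{qf_++(1-q)f_-}\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=4(1-e^{-\gamma/2})\le2\gamma .$$
Replace $O_{vw}$ by an observation that reveals $z$ with probability $\min(1,2\gamma)$, independently of everything else, and otherwise reveals nothing. By the two displays, this does not decrease $E[E(x_*\mid O)^2]$.

Make this replacement on every edge in turn. If no path of revealed edges joins $*$ to $o$, then flipping all signs in the component of $*$ preserves the observations, so $E(x_*\mid O)=0$. A union bound over paths completes the proof. $\square$

**Proof of Theorem 3.** Take $f\equiv1$ throughout.

For the rate $r_1$, take $\Sigma=I_p$ and constant means $\mu_X=-\mu_Y$ along the first axis, with $\Delta=1$ or $\Delta=1+n^{-1/2}$. The Kullback–Leibler divergence between the two samples is $1/8$, and the two values of $R$ differ by at least $cn^{-1/2}$. Hence $\mathcal M(n,p)\ge cr_1$.

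Now fix $k\ge2$. Suppose that $p\ge k+1$ and that $t\in(0,1]$ satisfies, for some constant $c_0>0$,
$$t^{\,2k+(k-1)d/\alpha}\le p_*^{\,k-1}/n^k,\qquad (np/p_*)\,t^{d/\alpha}\ge n^{c_0}. \tag{15}$$
We show in Steps 1–3 that $\mathcal M(n,p)\ge ct^k$. Constants may depend on $k$ and $c_0$.

*Step 1. Construction of the hypotheses.* Put
$$h=1/\lceil(\omega/t)^{1/\alpha}\rceil,\qquad a=\kappa t,\qquad p'=\lfloor p/(k+1)\rfloor .$$
Here $\kappa\in(0,1)$ is a small constant, and the constants $C$ below do not depend on it. Partition $[0,1]^d$ into cubes $Q$ of side $h$. Let $\psi$ be a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\psi_Q$ be its rescaling to $Q$.

Choose disjoint blocks $0,\dots,k$ of $p'$ coordinates each. Let $\bar v_0$ and $\bar v_k$ be the unit vectors that are constant and positive on blocks $0$ and $k$ respectively, and zero elsewhere. Let $\tau$ be a uniform sign. For every $Q$, put $v_{Q,0}=\bar v_0$ and $v_{Q,k}=\tau\bar v_k$. For $0<i<k$, let $v_{Q,i}$ be supported on block $i$ with entries $\pm1/\sqrt{p'}$. All these signs are independent and uniform. Define
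$$\mu_X=-\mu_Y=\frac{\bar v_0+\bar v_k}{2\sqrt2},\qquad
\Sigma(u)=I_p+a\sum_Q\psi_Q(u)\sum_{i=1}^k(v_{Q,i-1}-v_{Q,i})(v_{Q,i-1}-v_{Q,i})^T .$$
The inner sum has operator norm at most $4$ and entries at most $2/p'$ in absolute value. Also $ah^{-\alpha}\le C\kappa\omega$, and the bumps have disjoint supports. Hence the relevant form of smoothness holds with constant $C\kappa$. The eigenvalues of $\Sigma$ lie in $[1,1+4a]$, and $|\delta|_2=1$. So every realization belongs to $\mathcal G$ if $\kappa$ is small.

Let $u\in Q$ and $z=a\psi_Q(u)$. On the span of the orthonormal vectors $v_{Q,0},\dots,v_{Q,k}$, the matrix $\Sigma(u)$ acts as $I+z\mathcal L$, where $\mathcal L$ is the Laplacian of the path $0,\dots,k$. With $A=(I+z\mathcal L)^{-1}$,
$$\Delta(u)^2=\tfrac12(A_{00}+A_{kk})+\tau A_{0k},\qquad A_{0k}=\frac{z^k}{\det(I+z\mathcal L)}\ge\frac{z^k}{5^{k+1}} .$$
Thus $R$ depends on the random signs only through $\tau$. Its two values satisfy
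$$R_{-}-R_{+}\ge ca^k\int\psi^k. \tag{16}$$

*Step 2. Reduction to a graph.* Condition on the labels and covariates. By (15), $nh^d\asymp(np/p_*)t^{d/\alpha}\ge n^{c_0}$. So with probability tending to one, every cube contains at most $2nh^d$ covariates. Assume that this holds.

For $U_s\in Q$, put $z_s=a\psi_Q(U_s)$. After subtracting its known mean, $Z_s$ can be generated as
$$\xi_s+\sqrt{z_s}\sum_{i=1}^kg_{s,i}(v_{Q,i-1}-v_{Q,i}), \tag{17}$$
where $\xi_s\sim N(0,I_p)$ and $g_{s,i}\sim N(0,1)$ are independent. Condition also on all $|g_{s,i}|$. Form a graph with the following vertices.

* Two terminals $o$ and $*$ carry the signs $1$ and $\tau$.
* A *sample vertex* $(s,i)$, for $1\le i\le k$, carries the sign of $g_{s,i}$.
* A *feature vertex* $(Q,i,r)$, for $0<i<k$ and $r$ in block $i$, carries the sign of coordinate $r$ of $v_{Q,i}$.

Join $o$ to every $(s,1)$ with $\gamma=z_sg_{s,1}^2$. Join $*$ to every $(s,k)$ with $\gamma=z_sg_{s,k}^2$. For $U_s\in Q$ and $i'\in\{i,i+1\}$, join $(Q,i,r)$ to $(s,i')$ with $\gamma=2z_sg_{s,i'}^2/p'$.

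The edge observations of Lemma 2 generate the data (17). Indeed, coordinate $r$ in an inner block $i$ can be taken to be
$$\big(O_{(Q,i,r)(s,i+1)}-O_{(Q,i,r)(s,i)}\big)/\sqrt2 .$$
The components along $\bar v_0$ and $\bar v_k$ can be taken to be $O_{o(s,1)}$ and $-O_{*(s,k)}$. All remaining components are independent noise. By Jensen's inequality, it suffices to bound $E[E(\tau\mid O)^2]$.

*Step 3. Counting paths.* The interior of a self-avoiding path from $o$ to $*$ alternates between $m$ sample vertices and $m-1$ feature vertices, all belonging to one cube. The second index of the sample vertices starts at $1$, ends at $k$, and changes by at most one at each step. Hence $m\ge k$.

There are $n$ choices for the first sample vertex. There are at most $2p'$ choices for each feature vertex, and at most $4nh^d$ for each later sample vertex. So at most $n(8np'h^d)^{m-1}$ paths have $m$ sample vertices.

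Each sample vertex lies on two edges of the path, and distinct sample vertices have independent variables $g$ with $Eg^4=3$. Averaged over the $|g_{s,i}|$, the weight of the path in Lemma 2 is therefore at most $(48a^2)^m(p')^{-2(m-1)}$.

Put $\varrho=na^2h^d/p$. The expected total weight is at most
$$Cna^2\sum_{m\ge k}(C\varrho)^{m-1}.$$
Since $h^d/p\le t^{d/\alpha}/p_*$, the first condition in (15) gives $na^2\varrho^{k-1}\le\kappa^{2k}$. Multiplying by $h^d/p\le1$ shows that $\varrho^k\le\kappa^{2k}$, so $\varrho\le\kappa^2$. For small $\kappa$ the series is at most twice its first term, and
$$E\big[E(\tau\mid\text{data})^2\big]\le C\kappa^{2k}+o(1)\le\tfrac14 .$$
Every guess of $\tau$ is then wrong with probability at least $\{1-E|E(\tau\mid\text{data})|\}/2\ge1/4$. By (16),
$$\mathcal M(n,p)\ge(R_--R_+)/8\ge ct^k.$$

*Step 4. Choice of $k$ and $t$.* For (i), we may assume that $\rho>r_1$. By (6), $\rho=r_k$ for some $2\le k\le K$. By (4), $p_*>n^{1-d/(4\alpha)}$, so $p\ge k+1$. Take $t=r_k^{1/k}$. The first condition in (15) holds with equality. By (6) and (7),
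$$(np/p_*)\,t^{d/\alpha}\ge(np/p_*)\,r_2^{d/(2\alpha)}=N_*\ge n^c .$$
Hence $\mathcal M(n,p)\ge cr_k=c\rho$.

For (ii), we may decrease $\varepsilon$ so that $\varepsilon<\alpha/d$. By monotonicity in $p$, we may also assume that $n^{1+\varepsilon}\le p_*\le2n^{1+\varepsilon}$. Take $k=\lceil1+1/\varepsilon\rceil$ and $t=1$. Then $p_*^{k-1}\ge n^k$. Moreover, $np/p_*$ equals $n$ in the directional case and $np_*^{-d/(\alpha+d)}$ in the entrywise case, and both are at least $n^{c}$. Thus (15) holds, and $\mathcal M(n,p)\ge c$. $\square$

**Proof of Corollary 1.** Part 1 combines Theorems 1 and 3.

Sufficiency in part 2 follows from (4) and (6). For necessity, suppose that $p_*/n^{1-d/(4\alpha)}\to\infty$ along a subsequence. By monotonicity, we may reduce $p$ so that this remains true and $p_*\le n^{1-d/(8\alpha)}$. Then $\sqrt n\,\mathcal M(n,p)\ge c\sqrt n\,r_2\to\infty$ by (4).

For part 3, let $\vartheta_k(b)$ be the exponent of $1/n$ in $r_k$. Direct calculation shows that $\vartheta_k(b)-\vartheta_{k+1}(b)$ has the sign of
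$$d-k\{2\alpha(k+1)+(k-1)d\}(1-b),$$
which is the sign of $b-b_k$. Since the $b_k$ increase, $\vartheta_k$ is the smallest exponent on $[b_{k-1},b_k]$. Finally, $\vartheta$ is nonincreasing, and
$$\vartheta(b_k)=\frac{(k+1)\alpha}{2\alpha(k+1)+(k-1)d}\to\frac{\alpha}{2\alpha+d}.\qquad\square$$
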